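\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\sP}{\mathsf P}
\newcommand{\sM}{\mathsf M}
\newcommand{\LO}{\mathrm{LO}}
\newcommand{\LY}{\mathrm{LY}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Bd}{Bd}
\DeclareMathOperator{\tr}{tr}

\title{The Price of Leaving a Cluster Out:\\ Sharp Efficiency Bounds for Quadratic Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much precision is lost by the leave-one-cluster-out estimator of a quadratic form in regression coefficients. Risk is the worst-case mean squared error when the cluster covariance matrices obey an eigenvalue bound and the signal-to-noise ratio of random coefficients is at most $s$ in every direction. With two regressions, weak signals ($s=0$) and cluster leverage at most $\lambda$, the risk exceeds that of the best unbiased estimator by a factor of at most $(2-\lambda)^2/\{4(1-\lambda)\}$. This factor is attained with clusters of size at most two. The worst factor has order $(1-\lambda)^{-1/2}$ for positive semidefinite forms, and equals $2$ for independent data. We replace the leave-out step by one Lyapunov equation per cluster. The resulting estimator is within a factor $9/8$ of the best unbiased estimator for all $s\le3$, in every design where unbiased estimation with finite risk is possible. No unbiased quadratic estimator has a better such guarantee. If leverage stays away from one, the effective rank diverges, and $s$ is bounded and does not vanish too fast, the best unbiased risk is also the asymptotic minimax risk over all estimators. We also give valid standard errors for bounded clusters, under leave-three-out and regularity conditions.

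\bigskip\noindent\textbf{Keywords:} Leave-out estimation, clustered data, many covariates, minimax risk, Lyapunov equation

\bigskip\noindent\textbf{JEL codes:} C13, C36, C55
\end{abstract}

\section{Introduction}

How precisely can one estimate
\begin{equation}
\theta=\pi'A_0\gamma
\end{equation}
from the regressions
\begin{equation}\label{eq:model}
Y=W\gamma+U,\qquad X=W\pi+V?
\end{equation}
Here $A_0$ is known and $W$ is a fixed $n\times d$ matrix, with $d$ possibly proportional to $n$. The errors have mean zero and are independent across $G$ clusters. Each cluster has its own unknown covariance matrix. Tests with many instruments take this form. So do variance components and tests of many restrictions, for which $X=Y$.

The standard answer is the leave-one-cluster-out (L1CO) estimator of \citet{KSS}. \citet{KMWZ}, henceforth KMWZ, prove that it is asymptotically normal and supply standard errors. Their Lemma 2.1 also gives it an optimality property: its bias correction has the smallest Frobenius norm among corrections that are invariant to $\pi$. Unbiasedness does not require this invariance, and the lemma does not say what it costs. KMWZ end by asking whether valid but more powerful procedures exist.

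We measure the cost by worst-case mean squared error. The error covariance matrices are bounded by the identity. The coefficients are random, with a second moment at most $s$ times the sampling variance of least squares under unit errors. At $s=0$ this is the Frobenius criterion of KMWZ. Let $\lambda$ be the largest cluster leverage. We make three contributions.

First, we find the exact worst-case loss of L1CO. At $s=0$, with two regressions, its risk is at most
\[
\frac{(2-\lambda)^2}{4(1-\lambda)}
\]
times that of the best unbiased estimator, and for each $\lambda$ some design attains this factor. So the standard deviation exceeds the optimum by at most about $6\%$ if $\lambda\le1/2$, while the loss is unbounded as $\lambda\to1$. For positive semidefinite forms, the worst factor has order $(1-\lambda)^{-1/2}$. The unbounded loss is specific to clustering, since with independent data the factor never exceeds $2$. It already occurs with clusters of size two. It persists at every $s$, when $X=Y$, and under any weighting of the two possible leave-out corrections.

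Second, we remove nearly all of this loss at moderate signal strength. Our estimator solves a Lyapunov equation in each cluster where L1CO inverts a matrix. It exists whenever any unbiased estimator with finite risk does. It is the best unbiased estimator at $s=1$, and is within a factor $9/8$ of the best for all $s\in[0,3]$. These statements hold in finite samples, against nonlinear competitors, with no bound on leverage or cluster size. No unbiased quadratic estimator can guarantee a smaller factor over this range. For bounded clusters, and under conditions like those of KMWZ, we obtain asymptotically exact confidence intervals.

Third, we show that giving up unbiasedness does not help. Suppose leverage is bounded away from one and the effective rank of the form diverges. Then the best unbiased risk is the asymptotic minimax risk over all estimators, provided $s$ is bounded and does not vanish too quickly. A version with fixed coefficients holds for weak signals.

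Our results connect two lines of work. The first is minimum norm quadratic estimation \citep{Rao}, whose fully invariant version is related to the many-covariate standard errors of \citet{CJN}. Minimizing an average variance without invariance is classical \citep[see][]{RK}, and our Lemma~\ref{lem:opt} specializes that calculation to clusters. \citet{Chen} studies what noninvariant quadratic statistics identify. \citet{MSJ} minimize a Frobenius norm under a one-sided invariance restriction, in a different clustered model. We use the Kantorovich inequality much as it is used to bound the inefficiency of least squares \citep{Watson}, and our minimax proof adapts the van Trees argument \citep{GL}.

The second line is leave-out inference. For instrumental variables with independent data, \citet{BC} propose a symmetric jackknife, and \citet{Yap} proves that a leave-out test is optimal among unbiased tests based on three leave-out statistics. Our estimator reduces to symmetrization when the data are independent. With clusters the two differ, and symmetrization can be arbitrarily inefficient. Our standard errors are those of \citet{AS}, \citet{Yap} and KMWZ, applied to a new matrix. We have not found the Lyapunov estimator or the sharp loss factors in earlier work.

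\section{Setup}\label{sec:setup}

Let $W$ have full column rank, and put
\[
P=W(W'W)^{-1}W',\qquad M=I-P,\qquad A=W(W'W)^{-1}A_0(W'W)^{-1}W'.
\]
Then $A=PAP$ and $\theta=(W\pi)'A(W\gamma)$. We assume $A\neq0$. For a matrix $F$, write $F_{g,h}$ for its block in clusters $g$ and $h$, and $\Bd(F)$ for the matrix that keeps only its diagonal blocks. Let $\ip FH=\tr(F'H)$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$. The leverage of the design is $\lambda=\max_g\|P_{g,g}\|_{op}$.

We treat two models together. In the \emph{two-equation model} \eqref{eq:model}, put $Z=(X',Y')'$, $\sP=I_2\otimes P$ and $\nu=1$. In the \emph{one-equation model}, $X=Y$ and $A$ is symmetric, and we put $Z=Y$, $\sP=P$ and $\nu=2$. In both, $Z=\mu+e$ with signal $\mu=\sP\mu$. The covariance $\Omega$ of $e$ is block diagonal, meaning that it has no entries linking different clusters. Let $K_B$ be the symmetric matrix for which $X'BY=Z'K_BZ/2$.

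The estimator $X'BY$ is unbiased for every $B$ in
\[
\B=\{B:\ \Bd(B)=0,\ PBP=A\}.
\]
We call these the unbiased quadratic estimators. For $\lambda<1$, L1CO is given by
\[
B_{\LO}=A-MD,\qquad D=\Bd(M)^{-1}\Bd(A).
\]
For $B\in\B$ and $K=K_B$, the estimation error and its variance at a fixed $\mu$ are
\begin{equation}\label{eq:var}
X'BY-\theta=\mu'Ke+\tfrac12e'Ke,\qquad \omega^2=\mu'K\Omega K\mu+\tfrac12\tr(K\Omega K\Omega).
\end{equation}

\subsection{The Risk Criterion}

Let $\mathcal F(s)$ contain the laws under which $\mu$ is independent of $e$, $\E\mu\mu'\preceq s\sP$, and $\Omega\preceq I$. Its \emph{benchmark law} has $\mu\sim N(0,s\sP)$ and $e\sim N(0,I)$. By \eqref{eq:var}, the mean squared error of $X'BY$ over $\mathcal F(s)$ is largest at the benchmark. There it equals $\nu R_s(B)$, where
\begin{equation}\label{eq:risk}
R_s(B)=\|B\|_F^2+s\|BP\|_F^2+s\|PB\|_F^2 .
\end{equation}
In the one-equation model, $B$ must first be replaced by $(B+B')/2$. This leaves the estimator unchanged and cannot increase $R_s$. Let $R_s^*=\inf_{B\in\B}R_s(B)$, with $R_s^*=\infty$ if $\B$ is empty.

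Write $B=A-C$, so that $C$ is the bias correction. Since $PCP=0$,
\begin{equation}\label{eq:split}
R_s(B)=(1+2s)\|A\|_F^2+|C|_s^2,\qquad
|C|_s^2=\|MCM\|_F^2+(1+s)\big(\|MCP\|_F^2+\|PCM\|_F^2\big).
\end{equation}

\begin{rem}
The bound $\Omega\preceq I$ is the eigenvalue bound in Assumption 1 of KMWZ, after a rescaling that affects no ratio of risks. Their variance parameter $\kappa_n$ is $R_0(B_{\LO})/\|A\|_{op}^2$. At the benchmark, the least squares coefficients have reliability $s/(1+s)$. Thus $s\le3$ covers reliabilities up to $75\%$.
\end{rem}

\subsection{The Lyapunov Estimator}

\begin{lem}\label{lem:opt}
The set $\B$ is nonempty if and only if
\begin{equation}\label{eq:exist}
v'A_{g,g}w=0\quad\text{for all $g$ and all $v,w\in\ker M_{g,g}$}.
\end{equation}
In that case, for each $s\ge0$ there is a block diagonal $\Lambda_s$ such that
\[
C_s=M\Lambda_sM+\frac{M\Lambda_sP+P\Lambda_sM}{1+s}
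\]
satisfies $\Bd(C_s)=\Bd(A)$. For any such $\Lambda_s$, the matrix $B_s=A-C_s$ is the unique minimizer of $R_s$ over $\B$.
\end{lem}

In general, finding $\Lambda_s$ means solving one linear system that couples all the clusters. At $s=1$, however, $C_1=(M\Lambda_1+\Lambda_1M)/2$, and the system separates into the Lyapunov equations
\begin{equation}\label{eq:lyap}
M_{g,g}(\Lambda_1)_{g,g}+(\Lambda_1)_{g,g}M_{g,g}=2A_{g,g},\qquad g=1,\dots,G .
\end{equation}
We write $B_{\LY}=B_1$ and call $\hat\theta_{\LY}=X'B_{\LY}Y$ the \emph{Lyapunov estimator}.

To compare the two corrections, work in an eigenbasis of $M_{g,g}$, with eigenvalues $m_i$. L1CO multiplies entry $(i,j)$ of $A_{g,g}$ by $1/m_i$. Equation \eqref{eq:lyap} multiplies it by $2/(m_i+m_j)$, which is large only if both directions have high leverage.

\subsection{An Example with Two Fixed Effects}

Suppose observations $1,\dots,10$ form one group, observations $11$ and $12$ form another, and $W$ holds the two group dummies. Let $\theta=\pi_1\gamma_2$. Observations $1,\dots,9$ and $11$ share a cluster, and the other two are singletons, so $\lambda=0.9$. With $\bar X$ the mean of the first group, L1CO is
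\[
\tfrac12X_{10}Y_{11}+\tfrac12\bar XY_{12}.
\]
It puts half its weight on a single product, and its risk at $s=0$ is $11/40$. The optimal estimator averages the eleven products $X_iY_j$, $i\le10<j$, that involve two different clusters. Its risk is $1/11$, about one third as large. The risk of the Lyapunov estimator is $3/32$.

\section{Efficiency Bound}\label{sec:bound}

We now show that $R_s^*$ also bounds the risk of estimators that are not quadratic. The first result holds in every design.

\begin{thm}\label{thm:unb}
Let $\tilde\theta$ be any estimator that is unbiased for all coefficients and all Gaussian errors with nonsingular block diagonal covariance. For each $s\ge0$, its mean squared error at the benchmark law is at least $\nu R_s^*$. In particular, it is infinite if \eqref{eq:exist} fails.
\end{thm}

For biased estimators, we consider sequences of designs.

\begin{ass}\label{ass:design}
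\leavevmode
\begin{enumerate}
\item $\lambda\le1-c$ for a constant $c>0$.
\item $\|A\|_{op}=1$ and $\|A\|_F\to\infty$.
\end{enumerate}
\end{ass}

\begin{rem}
Part 1 is Assumption 1.2 of KMWZ. Given part 1, part 2 is a normalization together with $\kappa_n\to\infty$. Cluster sizes are unrestricted. If $A$ projects on $r$ instruments or restrictions, then $\|A\|_F^2=r$.
\end{rem}

\begin{thm}\label{thm:minimax}
Let Assumption~\ref{ass:design} hold, and let the infima below range over all estimators.
\begin{enumerate}
\item If $s=s_n$ is bounded and $s_n\|A\|_F\to\infty$, then
\[
\inf_{\tilde\theta}\sup_{\mathcal F(s)}\E(\tilde\theta-\theta)^2=(1+o(1))\,\nu R_s^*.
\]
\item Let $r=\operatorname{rank}(A)$. If $\sqrt r=o(\rho_n)$ and $\rho_n=o(\|A\|_F^2)$, then, with nonrandom coefficients,
\[
\inf_{\tilde\theta}\ \sup_{\|\mu\|^2\le\rho_n,\ \Omega\preceq I}\E(\tilde\theta-\theta)^2=(1+o(1))\,\nu R_0^*.
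\]
\end{enumerate}
\end{thm}

\begin{rem}
Both proofs rest on one identity. At the benchmark, the posterior mean of the error $X'B_sY-\theta$ is the score of a path along which the signal covariance and the cluster covariances move together. A prior spread along this path makes the error nearly unpredictable from the data.
\end{rem}

\section{Efficiency Loss}\label{sec:loss}

\subsection{Leave-one-cluster-out Estimator}

\begin{thm}\label{thm:lo}
Suppose $\lambda<1$.
\begin{enumerate}
\item We have $R_s(B_{\LO})\le R_s^*/(1-\lambda)$ for all $s\ge0$, and
\begin{equation}\label{eq:kant}
R_0(B_{\LO})\le\frac{(2-\lambda)^2}{4(1-\lambda)}\,R_0^*.
\end{equation}
For each $\lambda\in(0,1)$, equality holds in \eqref{eq:kant} for some $A$ in a two-equation design with clusters of size at most two.
\item If $A$ is symmetric and positive semidefinite, then
\[
R_0(B_{\LO})\le\Big(1+\frac1{\sqrt{2(1-\lambda)}}\Big)R_0^*.
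\]
\item If $A_{g,g}$ commutes with $M_{g,g}$ for every $g$, then $R_0(B_{\LO})\le2R_0^*$. The supremum of $R_0(B_{\LO})/R_0^*$ over two-equation designs with singleton clusters is $2$.
\end{enumerate}
\end{thm}

L1CO leaves a cluster out when estimating $\pi$. One could instead leave it out when estimating $\gamma$, or mix the two corrections cluster by cluster. For real weights $w=(w_g)$, let $\mathsf w$ be block diagonal with blocks $w_gI$, and put
\[
B^w=A-M\mathsf wD-\Bd(A)\Bd(M)^{-1}(I-\mathsf w)M\in\B .
\]
The choice $w_g=1$ gives L1CO in the two-equation model. The choice $w_g=1/2$ gives the symmetric matrix of L1CO in the one-equation model. No choice of weights removes the loss.

\begin{thm}\label{thm:ex}
There is a universal constant $c_0>0$ with the following property. For each $\lambda\in[1/2,1)$, there is a design with leverage $\lambda$ and clusters of size at most two, and a symmetric $A$, such that
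\[
R_s(B^w)\ge\frac{c_0}{1-\lambda}\,R_s(B_{\LY})\qquad\text{for all $w$ and all $s\ge0$}.
\]
In the same design, there is an orthogonal projection $A$ for which this holds with factor $c_0/\sqrt{1-\lambda}$.
\end{thm}

\begin{rem}
At $s=0$, Theorems~\ref{thm:lo} and~\ref{thm:ex} give the order of the worst loss in both models. It is $(1-\lambda)^{-1}$ for general forms, and $(1-\lambda)^{-1/2}$ for positive semidefinite ones. A projection $A$ is an instrumental variables problem: its range is spanned by the instruments, and the range of $P-A$ by the controls.
\end{rem}

\begin{rem}\label{rem:copies}
The examples for Theorems~\ref{thm:lo}.1 and~\ref{thm:ex} remain estimable after any three clusters are deleted. Taking $k$ independent copies, each with its own coefficients, leaves $\lambda$ unchanged and multiplies $R_s^*$, $R_s(B_{\LO})$ and $R_s(B_{\LY})$ by $k$. As $k\to\infty$, the copies satisfy Assumption~\ref{ass:design} with $d\asymp r\asymp\kappa_n\asymp n$. So these losses occur within the bounded-cluster framework of KMWZ.
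\end{rem}

\subsection{Lyapunov Estimator}

\begin{thm}\label{thm:ly}
\leavevmode
\begin{enumerate}
\item In every design that satisfies \eqref{eq:exist}, and for every $s\ge0$,
\begin{equation}\label{eq:ly}
R_s(B_{\LY})\le\frac{(3+s)^2}{8(1+s)}\,R_s^*.
\end{equation}
The factor equals $1$ at $s=1$ and is at most $9/8$ for $s\in[0,3]$.
\item There is a sequence of designs, with singleton clusters and $A$ an orthogonal projection, along which $R_s(B_{\LY})/R_s^*$ converges to the factor in \eqref{eq:ly} for every $s$. Along the same sequence,
\[
\min_{B\in\B}\ \max_{s\in[0,3]}\frac{R_s(B)}{R_s^*}\longrightarrow\frac98 .
\]
\end{enumerate}
\end{thm}

\begin{rem}
In the one-equation model, L1CO equals the Lyapunov estimator if $A_{g,g}$ and $M_{g,g}$ commute for all $g$. This holds for independent data, and whenever the rows of $W$ are constant within clusters. An instance is a worker--firm model without time-varying controls, clustered by match. In these cases the estimator of \citet{KSS} has efficiency at least $8/9$ among all unbiased estimators for $s\le3$, and this constant is sharp.
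\end{rem}

Combining the results gives a comparison with arbitrary estimators at fixed coefficients.

\begin{cor}\label{cor:all}
Under the conditions of Theorem~\ref{thm:minimax}.2, consider the ratio of an estimator's maximum risk to the minimax risk. For the Lyapunov estimator it is at most $9/8+o(1)$. For L1CO it is at most $(2-\lambda)^2/\{4(1-\lambda)\}+o(1)$. For each $\lambda\in(0,1)$, the latter bound is attained along a sequence of two-equation designs.
\end{cor}

\section{Variance Estimator}\label{sec:inf}

The inference theorems of KMWZ are stated for $B_{\LO}$. For bounded clusters, we extend them to other matrices in $\B$. In this section the coefficients are fixed, and the errors need be neither Gaussian nor homoskedastic. Let $K=K_B$ and $\sM=I-\sP$, and let $Z_g$ collect the entries of $Z$ in cluster $g$.

For a set $S$ of clusters containing $g$, the leave-$S$-out residual is $\tilde Z_{g,S}=[\sM_{S,S}^{-1}(\sM Z)_S]_g$. For $h\ne g$, define matrices $\tilde M_{h,k,-g}$ by $\tilde Z_{h,\{g,h\}}=\sum_k\tilde M_{h,k,-g}Z_k$. We use the leave-three-clusters-out estimator of KMWZ, symmetrized in $X$ and $Y$:
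\[
\hat\omega^2=\sum_{g,\,h\neq g,\,k}\Big[(Z_h'K_{h,g}Z_g)\,Z_k'K_{k,g}-\tfrac12(Z_g'K_{g,h}\tilde M_{h,k,-g}Z_k)\,Z_h'K_{h,g}\Big]\tilde Z_{g,\{g,h,k\}} .
\]

\begin{ass}\label{ass:inf}
There is a constant $c>0$ such that the following hold.
\begin{enumerate}
\item The cluster sizes, $\|\mu_g\|$ and $\E\|e_g\|^4$ are at most $1/c$, and $\Omega\succeq cI$.
\item $M_{S,S}\succeq cI$ for every set $S$ of at most three clusters.
\item $\sigma_n^2=\|K\|_F^2+\|K\mu\|^2\to\infty$, and $\max_g\|(K\mu)_g\|^2=o(\sigma_n^2)$.
\end{enumerate}
\end{ass}

\begin{rem}
These conditions correspond to Scenario 3 of KMWZ, with $B$ in place of $B_{\LO}$.
\end{rem}

\begin{thm}\label{thm:inf}
Let $B\in\B$ satisfy $\|B\|_{op}=O(1)$, and let Assumption~\ref{ass:inf} hold. Then $\E\hat\omega^2=\omega^2$, $\hat\omega^2/\omega^2\to1$ in probability, and $(X'BY-\theta)/\hat\omega$ converges in distribution to $N(0,1)$. If $\|A\|_{op}=1$, the operator norm condition holds for $B_{\LY}$ and $B_0$.
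\end{thm}

\subsection{Practical Guidance}

Suppose $\lambda<1$, and let $\hat V=MX$ and $\hat U=MY$. In each cluster, solve
\[
M_{g,g}\hat\Omega_g+\hat\Omega_gM_{g,g}=\hat V_gY_g'+X_g\hat U_g',
\]
which takes one eigendecomposition of $M_{g,g}$. By \eqref{eq:lyap},
\[
\hat\theta_{\LY}=X'AY-\sum_g\ip{A_{g,g}}{\hat\Omega_g}.
\]
The matrices $\hat\Omega_g$ do not depend on $A$, so one computation serves every quadratic form.

The factor $9/8$ does not extend to strong signals, since the sharp factor in \eqref{eq:ly} grows like $s/8$. Our criterion also uses the same signal bound in both equations. If $W\pi$ is much larger than $W\gamma$, the invariance of the L1CO correction to $\pi$ can be worth its price.

\appendix
\bigskip\noindent{\Large\textbf{Appendix}}\medskip

\noindent We abbreviate $a=\Bd(A)$ and $L=\Bd(M)$. The symbol $\lesssim$ denotes inequality up to a constant that does not depend on $n$.

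\section{Proof of Lemma~\ref{lem:opt}}

On block diagonal matrices, define the self-adjoint operator
\[
\mathcal H_s\Lambda=\Bd\Big(M\Lambda M+\frac{M\Lambda P+P\Lambda M}{1+s}\Big).
\]
Its quadratic form is
\begin{equation}\label{eq:H}
\ip\Lambda{\mathcal H_s\Lambda}=\|M\Lambda M\|_F^2+\frac{\|M\Lambda P\|_F^2+\|P\Lambda M\|_F^2}{1+s}.
\end{equation}
So its kernel is $\{\Lambda:M\Lambda=\Lambda M=0\}$. This space is spanned by the matrices whose only nonzero block is $vw'$ in position $(g,g)$, with $v,w\in\ker M_{g,g}$. Hence $\mathcal H_s\Lambda_s=a$ is solvable exactly when \eqref{eq:exist} holds, and then $B_s\in\B$. Conversely, any $F$ in the kernel is block diagonal and satisfies $F=PFP$. If $B\in\B$, then $\ip AF=\ip BF=0$, which gives \eqref{eq:exist}.

Half the gradient of $R_s$ at $B_s$ is
\begin{equation}\label{eq:foc}
B_s+sB_sP+sPB_s=T_s-\Lambda_s,\qquad T_s=(1+2s)A+P\Lambda_sP .
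\end{equation}
Since $T_s=PT_sP$ and $\Lambda_s$ is block diagonal, this is orthogonal to $B-B_s$ for every $B\in\B$. Strict convexity shows that $B_s$ is the unique minimizer. By uniqueness, $B_s$ is symmetric if $A$ is. \qed

\section{Proof of Theorem~\ref{thm:unb}}

For symmetric $\Delta$, the score at $t=0$ of the family $N(0,\Psi+t\Delta)$ is
\[
\ell_\Psi(\Delta)=\tfrac12Z'\Psi^{-1}\Delta\Psi^{-1}Z-\tfrac12\tr(\Psi^{-1}\Delta).
\]
It is linear in $\Delta$ and has variance $\frac12\|\Psi^{-1/2}\Delta\Psi^{-1/2}\|_F^2$.

Take $\Psi=I+s\sP$. We may assume that $\tilde\theta$ is square integrable under $N(0,\Psi)$, since otherwise its risk is infinite. For small $t$, the likelihood ratio of $N(0,\Psi+t\Delta)$ is square integrable, and it is differentiable in $L^2$ at $t=0$. So the mean of $\tilde\theta$ along this family exists and has derivative $\E[\tilde\theta\,\ell_\Psi(\Delta)]$ at zero.

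Let $\Delta\succeq0$ and $t\ge0$. If $\Delta=\sP\Delta\sP$, the family arises from $\mu\sim N(0,s\sP+t\Delta)$ and $\Omega=I$. If $\Delta$ is block diagonal, it arises from $\mu\sim N(0,s\sP)$ and $\Omega=I+t\Delta$. In either case unbiasedness gives $\E\tilde\theta=\E\mu'K_A\mu/2$. Therefore
\begin{equation}\label{eq:deriv}
\E[\tilde\theta\,\ell_\Psi(\Delta)]=
\begin{cases}\frac12\ip{K_A}\Delta&\text{if }\Delta=\sP\Delta\sP,\\ 0&\text{if $\Delta$ is block diagonal.}\end{cases}
\end{equation}
Taking positive and negative parts extends both statements to all symmetric $\Delta$ of the same type.

If \eqref{eq:exist} fails, some block diagonal $F=PFP$ has $\ip AF\ne0$. Then $\Delta=K_F$ is of both types and $\ip{K_A}\Delta\neq0$, contradicting \eqref{eq:deriv}.

Otherwise, let $K=K_{B_s}$ and $\mathcal E=X'B_sY-\theta=(Z'KZ-\mu'K\mu)/2$. Suppose for the moment that $\mu\sim N(0,\Sigma)$ and $e\sim N(0,\Omega)$ are independent, with $\Sigma=\sP\Sigma\sP$ and $\Omega$ nonsingular and block diagonal. Then $\E[\mu\mid Z]=\Sigma(\Sigma+\Omega)^{-1}Z$, the conditional variance of $\mu$ is constant, and $\E\mathcal E=0$. It follows that
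\begin{equation}\label{eq:key}
\E[\mathcal E\mid Z]=\ell_{\Sigma+\Omega}(\Omega K\Omega+\Omega K\Sigma+\Sigma K\Omega).
\end{equation}
At the benchmark, \eqref{eq:foc} shows that the argument on the right is
\[
\Delta^*=K+sK\sP+s\sP K=K_{T_s}-K_{\Lambda_s}.
\]
Let $f(Z)=\tilde\theta-X'B_sY$. Both estimators satisfy \eqref{eq:deriv}, so $\E[f\mathcal E]=\E[f\ell_\Psi(\Delta^*)]=0$. Hence
\[
\E(\tilde\theta-\theta)^2=\E\mathcal E^2+\E f^2\ge\nu R_s^*. \tag*{\qed}
\]

\section{Proof of Theorem~\ref{thm:minimax}}

In part 2, set $s=0$. The estimator $X'B_sY$ attains the upper bounds. In part 1 this is \eqref{eq:risk}. In part 2 it follows from \eqref{eq:var}, because $\|B_0\|_{op}=O(1)$ by Lemma~\ref{lem:T} and $R_0^*\ge\|A\|_F^2$.

For the lower bounds, keep $K$, $\mathcal E$ and $\Delta^*$ from the previous proof. Fix $\delta\in(0,1)$. Constants in $\lesssim$ do not depend on $\delta$, while $O(\cdot)$ and $o(\cdot)$ terms may.

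\paragraph{Step 1: A least favorable path.}
For block diagonal $\Lambda$, we have $\|M\Lambda\|_F^2=\tr(\Lambda'L\Lambda)\ge c\|\Lambda\|_F^2$. By \eqref{eq:H}, the spectrum of $\mathcal H_s$ therefore lies in $[c/(1+s),1]$. Thus $\|\Lambda_s\|_F\lesssim\|A\|_F$ and $\|K\|_F\lesssim\|A\|_F$.

We claim that there are $T=PTP$ and a block diagonal $\Lambda$, both with operator norm $O(1)$, such that
\begin{equation}\label{eq:approx}
\|K_T-K_\Lambda-\Delta^*\|_F\lesssim\delta\|A\|_F .
\end{equation}
In part 2, take $T$ from Lemma~\ref{lem:T} and $\Lambda=\Bd(T)$, so that the left side is zero. In part 1, take
\[
\Lambda=\sum_{j=0}^{J-1}(1-\mathcal H_s)^ja,\qquad T=(1+2s)A+P\Lambda P.
\]
Here $\Lambda_s-\Lambda=(1-\mathcal H_s)^J\Lambda_s$, so \eqref{eq:approx} holds for a large $J$ that does not depend on $n$. Also, $\mathcal H_s$ increases operator norms by a factor of at most $3$, so $\|\Lambda\|_{op}\le4^J$.

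Let $\tau=1/(\delta\|A\|_F)$ and $\epsilon=\tau\max(\|K_T\|_{op},\|K_\Lambda\|_{op})=O(1/\|A\|_F)$. For $|t|\le\tau$, put
\[
\Omega_t=(1-\epsilon)I-tK_\Lambda,\qquad
\Sigma_t=\begin{cases}(s-\epsilon)\sP+tK_T&\text{in part 1},\\ \tau(K_T^2)^{1/2}+tK_T&\text{in part 2}.\end{cases}
\]
For large $n$, we have $I/2\preceq\Omega_t\preceq I$ and $\Sigma_t=\sP\Sigma_t\sP\succeq0$. In part 1 this uses $\epsilon=o(s)$, and there we also have $\Sigma_t\preceq s\sP$.

Draw $t$ from the density $\phi(t)=15(1-t^2/\tau^2)^2/(16\tau)$ on $[-\tau,\tau]$. Given $t$, draw $\mu\sim N(0,\Sigma_t)$ and $e\sim N(0,\Omega_t)$ independently. Let $\mathcal A$ be the sure event in part 1, and $\{\|\mu\|^2\le\rho_n\}$ in part 2. In part 2, Lemma~\ref{lem:T} gives
\[
\tr\Sigma_t\le2\tau\|K_T\|_*\lesssim\tau\|A\|_*\le\sqrt r/\delta=o(\rho_n).
\]
So $\Pr(\mathcal A)\to1$ in both parts. The maximum risk of any $\tilde\theta$ is at least $\E[(\tilde\theta-\theta)^21_{\mathcal A}]$ under this prior.

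\paragraph{Step 2: The error is nearly unpredictable.}
Uniformly in $t$, both $\Sigma_t-s\sP$ and $\Omega_t-I$ are $o(1)$ in operator norm. Given $t$, $\mathcal E$ is a centered Gaussian quadratic form, so its fourth moment is at most $15$ times its squared variance. Hence
\begin{equation}\label{eq:mom}
\E\mathcal E^2=\nu R_s^*+o(\|A\|_F^2),\qquad \E\mathcal E^4\lesssim\|A\|_F^4.
\end{equation}
Let $p_t$ be the density of $Z$ given $t$. Its score is $\ell_t=\ell_{\Sigma_t+\Omega_t}(K_T-K_\Lambda)$. By \eqref{eq:key} and \eqref{eq:approx},
\[
\big\|\E[\mathcal E\mid Z,t]-\ell_t\big\|_{L^2}\lesssim(\delta+o(1))\|A\|_F .
\]
Since $\int\partial_t(p_t\phi)\,dt=0$, we have $\E[\ell_t\mid Z]=-\E[\phi'(t)/\phi(t)\mid Z]$. Moreover, $\E(\phi'/\phi)^2=10/\tau^2=10\delta^2\|A\|_F^2$. Therefore
\begin{equation}\label{eq:unpred}
\big\|\E[\mathcal E\mid Z]\big\|_{L^2}\lesssim(\delta+o(1))\|A\|_F .
\end{equation}

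\paragraph{Step 3: Conclusion.}
Write $\tilde\theta-\theta=\mathcal E+f(Z)$, and let $\mathcal G=\{\Pr(\mathcal A\mid Z)\ge1/2\}$. Then $\Pr(\mathcal G^c)\le2\Pr(\mathcal A^c)\to0$. On $\mathcal G$, minimizing over the value of $f(Z)$ gives
\[
\E[(\mathcal E+f)^21_{\mathcal A}\mid Z]\ge\E[\mathcal E^21_{\mathcal A}\mid Z]-2\,\E[\mathcal E1_{\mathcal A}\mid Z]^2 .
\]
Integrating over $\mathcal G$ and writing $1_{\mathcal A}=1-1_{\mathcal A^c}$ in the last term, we obtain
\[
\E[(\tilde\theta-\theta)^21_{\mathcal A}]\ge\E[\mathcal E^21_{\mathcal A\cap\mathcal G}]-4\big\|\E[\mathcal E\mid Z]\big\|_{L^2}^2-4\,\E[\mathcal E^21_{\mathcal A^c}] .
\]
The right side does not depend on $\tilde\theta$. By \eqref{eq:mom}, \eqref{eq:unpred} and Cauchy--Schwarz, it falls short of $\nu R_s^*$ by at most a constant times $(\delta^2+o(1))\|A\|_F^2$. Since $R_s^*\ge\|A\|_F^2$, letting $n\to\infty$ and then $\delta\to0$ proves both parts. \qed

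\section{Proof of Theorem~\ref{thm:lo}}\label{app:lo}

Since $A$ is orthogonal to $MD$,
\begin{equation}\label{eq:MD}
R_0(B_{\LO})=\|A\|_F^2+\|MD\|_F^2,\qquad \|MD\|_F^2=\tr(a'L^{-1}a)\le\frac{\|a\|_F^2}{1-\lambda}.
\end{equation}

\paragraph{Part 1: Upper bounds.}
Let $\mathcal T$ be the operator in Lemma~\ref{lem:T}, so that $\|a\|_F^2=\ip A{\mathcal TA}\le\lambda\|A\|_F^2$. By \eqref{eq:split},
\[
R_s(B_{\LO})\le(1+2s)\|A\|_F^2+\frac{(1+s)\lambda}{1-\lambda}\|A\|_F^2\le\frac{(1+2s)\|A\|_F^2}{1-\lambda}\le\frac{R_s^*}{1-\lambda}.
\]
At $s=0$, expanding $A$ in eigenvectors of $\mathcal T$ gives
\[
\frac{R_0(B_{\LO})}{R_0^*}\le\frac{\ip A{(1+\mathcal T/(1-\lambda))A}}{\ip A{(1-\mathcal T)^{-1}A}}
\le\max_{0\le p\le\lambda}(1-p)\Big(1+\frac p{1-\lambda}\Big).
\]
The maximum is at $p=\lambda/2$ and equals the factor in \eqref{eq:kant}.

\paragraph{Part 1: An extremal design.}
Let $j=\lceil1/(2\lambda)\rceil$, so that $1/2\le j\lambda<1$. Take $j$ clusters of size two and $6j$ singletons. The two regressors $x$ and $y$ are unit vectors with disjoint supports:
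\begin{itemize}
\item $x$ equals $\sqrt\lambda$ at the first member of each pair, and $\sqrt{(1-j\lambda)/(3j)}$ at $3j$ of the singletons;
\item $y$ equals $1/\sqrt{2j}$ at the second member of each pair, and $1/\sqrt{6j}$ at the other singletons.
\end{itemize}
Then $P=xx'+yy'$. Each pair has $P_{g,g}=\operatorname{diag}(\lambda,1/(2j))$, and the leverage is $\lambda$. Each regressor is nonzero in at least four clusters, so any three can be deleted.

Take $A=xy'$. Then $\mathcal TA=(\lambda/2)A$, so $R_0^*=1/(1-\lambda/2)$. The nonzero rows of $a$ belong to first members of pairs, so $L^{-1}a=a/(1-\lambda)$. Thus $R_0(B_{\LO})=1+\lambda/\{2(1-\lambda)\}$, and equality holds in \eqref{eq:kant}.

\paragraph{Part 2.}
By \eqref{eq:H} and the optimality of $C_1$,
\begin{equation}\label{eq:half}
\ip a{\Lambda_1}=|C_1|_1^2\le|C_0|_1^2\le2\|C_0\|_F^2 .
\end{equation}
Let $\varepsilon=1-\lambda$ and $h(t)=\tr(ae^{-tL}ae^{-tL})$. By Lemma~\ref{lem:T} and \eqref{eq:half}, $\int_0^\infty h=\ip a{\Lambda_1}/2\le\|C_0\|_F^2$. Since $a\succeq0$,
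\[
\tr(ae^{-tL}a)=\ip a{a^{1/2}e^{-tL}a^{1/2}}\le\|a\|_F\sqrt{h(t)} .
\]
Also $L\succeq\varepsilon I$, so $L^{-1}\preceq2(L+\varepsilon I)^{-1}=2\int_0^\infty e^{-\varepsilon t}e^{-tL}dt$. By Cauchy--Schwarz,
\[
\|MD\|_F^2\le2\|a\|_F\int_0^\infty e^{-\varepsilon t}\sqrt{h(t)}\,dt\le\frac{2\|A\|_F\|C_0\|_F}{\sqrt{2\varepsilon}}\le\frac{R_0^*}{\sqrt{2\varepsilon}} .
\]
The last step uses $R_0^*=\|A\|_F^2+\|C_0\|_F^2$. Now apply \eqref{eq:MD}.

\paragraph{Part 3.}
If $a$ and $L$ commute, then $\Lambda_1=D$. Inequality \eqref{eq:half}, which holds for every $A$, gives $\|MD\|_F^2=\ip a{\Lambda_1}\le2\|C_0\|_F^2$. This proves the bound.

For sharpness, take singleton clusters and one unit regressor $x$. Let $x_1^2=\lambda$, spread the remaining mass evenly over $k$ observations, and put $A=xx'$. As $k\to\infty$, we have $R_0^*\to1/(1-\lambda^2)$ and $R_0(B_{\LO})\to1+\lambda^2/(1-\lambda)$. The ratio tends to $1+\lambda^3$, which approaches $2$ as $\lambda\to1$. \qed

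\section{Proof of Theorem~\ref{thm:ex}}

If $A$ is symmetric, the symmetric part of $B^w$ is $A-(MD+D'M)/2$ for every $w$. Symmetrizing cannot increase $R_s$, so \eqref{eq:split} gives $R_s(B^w)\ge(1+s)\|MDP\|_F^2/2$. On the other hand,
\[
R_s(B_{\LY})\le(1+s)R_1(B_{\LY})\le(1+s)R_1(B_0)\le3(1+s)R_0^* .
\]
Therefore, for all $w$ and $s$,
\begin{equation}\label{eq:red}
\frac{R_s(B^w)}{R_s(B_{\LY})}\ge\frac{\|MDP\|_F^2}{6R_0^*}.
\end{equation}

Use the extremal design of Appendix~\ref{app:lo}, in which now $j=1$. Let $\varepsilon=1-\lambda$, and let $\beta$ be the entry of $A$ that links the two members of the pair. On the support of $x$, the vector $Dy$ has just one nonzero entry, $\beta/(\sqrt2\varepsilon)$, at the first member of the pair. The diagonal entry of $M$ there is $\varepsilon$, and $M$ does not link the supports of $x$ and $y$. Hence
\[
\|MDP\|_F^2\ge\|MDy\|^2\ge\frac{\beta^2}{2\varepsilon}.
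\]
The matrices $xx'$, $xy'$, $yx'$ and $yy'$ are orthonormal eigenvectors of $\mathcal T$. Their eigenvalues are $\lambda^2+\varepsilon^2/3\le\lambda$, $\lambda/2$, $\lambda/2$ and $1/3$.

For $A=xy'+yx'$, we get $\beta^2=\lambda/2\ge1/4$ and $R_0^*\le4$. So the right side of \eqref{eq:red} is at least $1/(192\varepsilon)$.

For the projection, let $\alpha=\sqrt\varepsilon$, $v=\sqrt\alpha\,x+\sqrt{1-\alpha}\,y$ and $A=vv'$. Then
\[
\beta^2=\alpha(1-\alpha)\lambda/2\ge\sqrt\varepsilon/16,\qquad R_0^*\le\alpha^2/\varepsilon+2(1-\alpha^2)\le3 .
\]
So the right side of \eqref{eq:red} is at least $1/(576\sqrt\varepsilon)$. \qed

\section{Proof of Theorem~\ref{thm:ly}}

Let $\varrho=(1+s)/2$. The factor in \eqref{eq:ly} equals $(1+\varrho)^2/(4\varrho)$.

\paragraph{Part 1.}
Put $p=\|MC_1M\|_F^2$ and $q=2(\|MC_1P\|_F^2+\|PC_1M\|_F^2)$, so that $|C_1|_s^2=p+\varrho q$. We may assume $p+q>0$. Since $C_1$ minimizes $|\cdot|_1$ over an affine set that contains $C_s$,
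\[
p+q=\ip{MC_sM}{MC_1M}+2\ip{MC_sP}{MC_1P}+2\ip{PC_sM}{PC_1M}.
\]
Cauchy--Schwarz gives $(p+q)^2\le|C_s|_s^2\,(p+q/\varrho)$. Therefore
\[
\frac{|C_1|_s^2}{|C_s|_s^2}\le\frac{(p+\varrho q)(p+q/\varrho)}{(p+q)^2}
=1+\frac{pq}{(p+q)^2}\frac{(1-\varrho)^2}{\varrho}\le\frac{(1+\varrho)^2}{4\varrho}.
\]
Adding the common term $(1+2s)\|A\|_F^2$ in \eqref{eq:split} preserves this bound.

\paragraph{Part 2.}
Take $2k$ singleton clusters. Let the column space of $W$ consist of the vectors whose last $k$ entries all equal the mean of the first $k$. Let $A$ be the centering projection on the first $k$ coordinates, and $M_2$ the centering projection on the last $k$. With
\[
u=(1_k',1_k')'/\sqrt{2k},\qquad v=(1_k',-1_k')'/\sqrt{2k},
\]
we have $P=A+uu'$ and $M=M_2+vv'$. For real $b$, define
\[
C(b)=(k-1)\Big[b\,vv'+\frac{2-b}2(vu'+uv')\Big]+(1-b)M_2 .
\]
Then $PC(b)P=0$. The first $k$ diagonal entries of $C(b)$ equal $1-1/k$ and the rest are zero, so $A-C(b)\in\B$. Since $\|A\|_F^2=\|M_2\|_F^2=k-1$,
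\[
k^{-2}R_s(A-C(b))\to b^2+\varrho(2-b)^2\qquad\text{as }k\to\infty .
\]
The solution $\Lambda_1$ of \eqref{eq:lyap} equals $2(k-1)$ on the first $k$ coordinates and zero on the rest. Thus $M\Lambda_1=(k-1)v(v+u)'$ and $C_1=C(1)$. Comparing $b=1$ with $b=2\varrho/(1+\varrho)$ gives
\[
k^{-2}R_s(B_{\LY})\to1+\varrho,\qquad \limsup k^{-2}R_s^*\le\frac{4\varrho}{1+\varrho}.
\]
Together with part 1, this proves the first claim.

For the second, note that $R_s(B)$ is affine in $s$. So every $B\in\B$ satisfies
\[
2R_0(B)+R_3(B)=3R_1(B)\ge3R_1(B_{\LY})=(6+o(1))k^2 .
\]
But $2R_0^*+R_3^*\le(16/3+o(1))k^2$. Hence $R_s(B)/R_s^*\ge9/8-o(1)$ at $s=0$ or at $s=3$, uniformly in $B$. Part 1 gives the matching upper bound. \qed

\section{Proof of Corollary~\ref{cor:all}}

By Lemma~\ref{lem:T}, $B_{\LO}$ and $B_{\LY}$ have bounded operator norms. By \eqref{eq:var}, the maximum risk of each is $\nu R_0(B)+O(\rho_n)=(1+o(1))\nu R_0(B)$, with $B$ symmetrized in the one-equation model. The upper bounds follow from Theorems~\ref{thm:minimax}.2, \ref{thm:lo}.1 and~\ref{thm:ly}.1. For attainment, take copies of the extremal design as in Remark~\ref{rem:copies}, with $\rho_n=n^{3/4}$. \qed

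\section{Proof of Theorem~\ref{thm:inf}}

The last claim of the theorem follows from Lemma~\ref{lem:T}. Let $b_{gh}=\|K_{g,h}\|_F$ and $\eta_g^2=\|(K\mu)_g\|^2+\sum_hb_{gh}^2$. The sums $\sum_hb_{gh}^2$ are bounded, because $\|K\|_{op}$ and the cluster sizes are. Hence
\[
\sum_g\eta_g^2=\sigma_n^2\asymp\omega^2,\qquad \max_g\eta_g=o(\sigma_n),\qquad \|(KZ)_g\|_{L^4}\lesssim\eta_g .
\]
Also, $(KZ)_g$ is independent of $Z_g$, since $K_{g,g}=0$.

\paragraph{Step 1: Normality.}
As in \citet{Rotar}, replace the $e_g$ one at a time by Gaussian vectors with the same covariances. The estimation error is affine in $e_g$, with slope $(KZ)_g$. For a test function with bounded third derivative, the replacements change its expectation at $(X'BY-\theta)/\omega$ by $O(\sum_g\eta_g^3/\omega^3)=o(1)$.

With Gaussian errors, diagonalizing $\Omega^{1/2}K\Omega^{1/2}$ writes the estimation error as $\sum_i\{\alpha_i\zeta_i+\beta_i(\zeta_i^2-1)\}$. Here the $\zeta_i$ are independent standard normals and the $\beta_i$ are bounded. Each cumulant of this sum is $O(\omega^2)$. After division by $\omega$, those of order three or more vanish in the limit. So $(X'BY-\theta)/\omega$ is asymptotically standard normal.

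\paragraph{Step 2: Decomposition of $\hat\omega^2$.}
Substitute $\tilde Z_{g,S}=e_g-\hat e_{g,S}$, in the notation of Lemma~\ref{lem:array}. In the second part of $\hat\omega^2$, summing the $e_g$ term over $k$ produces $\tilde Z_{h,\{g,h\}}$, where we substitute again. This gives
\[
\hat\omega^2=F_1-\Xi(c^1)-\tfrac12\{F_2-\Xi(c^2)-\Xi(c^3)\},
\]
where
\begin{gather*}
F_1=\sum_g(KZ)_g'Z_ge_g'(KZ)_g,\qquad F_2=\sum_{g\neq h}(Z_h'K_{h,g}e_g)(Z_g'K_{g,h}e_h),\\
c^1_{ghk}=(Z_h'K_{h,g}Z_g)K_{g,k}Z_k,\qquad c^2_{ghk}=(Z_g'K_{g,h}\tilde M_{h,k,-g}Z_k)K_{g,h}Z_h,\\
c^3_{ghk}=1\{k=h\}(Z_g'K_{g,h}e_h)K_{g,h}Z_h,
\end{gather*}
and all three arrays are zero for $h=g$. We have $\E F_1=\mu'K\Omega K\mu+\tr(K\Omega K\Omega)$ and $\E F_2=\tr(K\Omega K\Omega)$. Each $\Xi$ has mean zero, so $\E\hat\omega^2=\omega^2$.

\paragraph{Step 3: Variance of $\hat\omega^2$.}
Write
\[
F_1=Z'K\Omega KZ+\sum_g(KZ)_g'(Z_ge_g'-\Omega_{g,g})(KZ)_g .
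\]
The first term has variance $\lesssim\|K\Omega K\mu\|^2+\|K\Omega K\|_F^2\lesssim\sigma_n^2$. The second has variance $\lesssim\sum_g\eta_g^4$ by Lemma~\ref{lem:hoef}. Each summand of $F_2$ has $L^2$ norm $\lesssim b_{gh}^2$. By the inequality of \citet{ES}, $F_2$ also has variance $\lesssim\sum_g\eta_g^4$.

It remains to bound the four arrays in Lemma~\ref{lem:array}. The $L^2$ norms of $c^1_{g++}$, $c^1_{gh+}$, $c^1_{g+k}$ and $c^1_{ghk}$ are at most constant multiples of $\eta_g^2$, $b_{gh}\eta_g$, $\eta_gb_{gk}$ and $b_{gh}b_{gk}$.

For $c^2$, note that $\tilde M_{h,g,-g}=0$ and, with $S=\{g,h\}$,
\[
\sum_k\|\tilde M_{h,k,-g}\|_F^2=\tr[(\sM_{S,S}^{-1})_{h,h}]\lesssim1.
\]
So $\tilde Z_{h,S}=\sum_k\tilde M_{h,k,-g}e_k$ is bounded in $L^4$ and independent of $Z_g$. It follows that
\[
\E\|c^2_{gh+}\|^2+\sum_k\E\|c^2_{ghk}\|^2\lesssim b_{gh}^4 .
\]
The same bound is immediate for $c^3$. For both arrays, Minkowski's inequality over $h$ then gives $\E\|c_{g++}\|^2+\sum_k\E\|c_{g+k}\|^2\lesssim\eta_g^4$.

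Thus each $\Xi$ has variance $\lesssim\sum_g\eta_g^4$. Altogether, the variance of $\hat\omega^2$ is $\lesssim\sigma_n^2+\sum_g\eta_g^4=o(\omega^4)$. Consistency follows, and Slutsky's lemma completes the proof. \qed

\section{Technical Lemmas}

\begin{lem}\label{lem:T}
On the space $\{F:F=PFP\}$, let $\mathcal TF=P\Bd(F)P$. This operator is self-adjoint, with $\ip F{\mathcal TF}=\|\Bd(F)\|_F^2$ and spectrum in $[0,\lambda]$. If $\lambda<1$ and $T=(1-\mathcal T)^{-1}A$, then
\[
B_0=T-\Bd(T),\qquad R_0^*=\ip AT,\qquad \Lambda_1=2\int_0^\infty e^{-tL}ae^{-tL}dt .
\]
Moreover, $\|T\|_*\le\|A\|_*/(1-\lambda)$, and each of $T$, $B_0$, $B_{\LO}$ and $B_{\LY}$ has operator norm at most $2\|A\|_{op}/(1-\lambda)$.
\end{lem}

\begin{proof}
For $F$ and $H$ in the space, $\ip H{\mathcal TF}=\ip{\Bd(H)}{\Bd(F)}$. Let $P_g$ collect the rows of $P$ in cluster $g$. Then $F_{g,g}=P_gFP_g'$ and $P_gP_g'=P_{g,g}$, so
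\[
\|\mathcal TF\|_{op}\le\|\Bd(F)\|_{op}\le\lambda\|F\|_{op}.
\]
This bounds the spectrum. By duality, $\|\mathcal TF\|_*\le\lambda\|F\|_*$ as well. The series $T=\sum_j\mathcal T^jA$ then gives $\|T\|\le\|A\|/(1-\lambda)$ in both norms.

The matrix $T-\Bd(T)$ lies in $\B$ and is orthogonal to all differences of elements of $\B$. So it equals $B_0$, and $R_0^*=\ip{B_0}T=\ip AT$. Differentiating $e^{-tL}ae^{-tL}$ in $t$ shows that the integral solves \eqref{eq:lyap}. Finally, $\|a\|_{op}\le\lambda\|A\|_{op}$, so $D$ and $\Lambda_1$ have operator norm at most $\lambda\|A\|_{op}/(1-\lambda)$.
\end{proof}

\begin{lem}\label{lem:hoef}
Let each $f_l$ be a sum of square integrable functions of at most four clusters, with $\E[f_l\mid Z_g,\ g\ne l]=0$. Then $\E(\sum_lf_l)^2\le4\sum_l\E f_l^2$.
\end{lem}

\begin{proof}
In the Hoeffding decomposition $f_l=\sum_Sf_{l,S}$, only sets with $l\in S$ and $|S|\le4$ appear. Components indexed by different sets are orthogonal. Hence
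\[
\E\Big(\sum_lf_l\Big)^2=\sum_S\E\Big(\sum_{l\in S}f_{l,S}\Big)^2\le4\sum_l\E f_l^2 .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:array}
Let parts 1 and 2 of Assumption~\ref{ass:inf} hold, and let $c_{ghk}$ be square integrable vector functions of $(Z_g,Z_h,Z_k)$. Put $\hat e_{g,S}=e_g-\tilde Z_{g,S}$ and $\Xi(c)=\sum_{g,h,k}c_{ghk}'\hat e_{g,\{g,h,k\}}$. Then $\E\Xi(c)=0$ and, with $+$ denoting summation over an index,
\[
\E\Xi(c)^2\lesssim\E Q(c),\qquad
Q(c)=\sum_g\|c_{g++}\|^2+\sum_{g,h}\|c_{gh+}\|^2+\sum_{g,k}\|c_{g+k}\|^2+\sum_{g,h,k}\|c_{ghk}\|^2 .
\]
\end{lem}

\begin{proof}
Let $N_S$ be $\sM_{S,S}^{-1}$ padded with zeros, with $N_\emptyset=0$. For $|J|\le3$, let $\Phi_J=\sum_{S\subseteq J}(-1)^{|J\setminus S|}N_S$, so that $N_S=\sum_{J\subseteq S}\Phi_J$. We first show that
\begin{equation}\label{eq:mob}
\sum_{|J|\le3}\|\Phi_Jv\|^2\lesssim\|v\|^2\qquad\text{for all }v.
\end{equation}
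The rows and columns of $\Phi_J$ vanish outside the at most three clusters in $J$. So it suffices to treat $v$ supported on one cluster $g$, in which case only sets $J\ni g$ contribute.

Let $E_h$ be the coordinate projection on cluster $h$. Any $z$ supported on $J$ satisfies $z=N_J\sM z$. Apply this to $z=N_gv$ with $J=\{g,h\}$, and to $z=(N_{gh}+N_{gk}-N_g)v$ with $J=\{g,h,k\}$. We obtain
\[
\Phi_{gh}v=-N_{gh}E_h\sM N_gv,\qquad
\Phi_{ghk}v=-N_{ghk}\big(E_h\sM\Phi_{gk}v+E_k\sM\Phi_{gh}v\big).
\]
The matrices $N_J$ are uniformly bounded, and $\sum_h\|E_h\sM z\|^2\le\|z\|^2$ for every $z$. Summing the squared norms over $h$, and then over $k$, proves \eqref{eq:mob}.

Next, expand $\sum_{g,h,k}c_{ghk}'(N_{\{g,h,k\}}v)_g$ in the vectors $(\Phi_Jv)_g$. Their coefficients are $c_{g++}$ for $J=\{g\}$, $c_{gh+}+c_{g+h}-c_{ghh}$ for $J=\{g,h\}$, and $c_{ghk}+c_{gkh}$ for $J=\{g,h,k\}$. By \eqref{eq:mob} and Cauchy--Schwarz, the sum is at most a constant times $Q(c)^{1/2}\|v\|$ in absolute value. So the vector $\xi$ defined by
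\[
\xi'v=\sum_{g,h,k}c_{ghk}'\big[v_g-(N_{\{g,h,k\}}\sM v)_g\big]
\]
satisfies $\|\xi\|^2\lesssim Q(c)$.

The term in brackets does not depend on $v_g$, $v_h$ or $v_k$. Hence $\xi_l$ involves only those $c_{ghk}$ with $l\notin\{g,h,k\}$, and it is independent of $e_l$. Since $\sM Z=\sM e$, we have $\Xi(c)=\sum_l\xi_l'e_l$. This has mean zero, and Lemma~\ref{lem:hoef} gives $\E\Xi(c)^2\lesssim\E\|\xi\|^2\lesssim\E Q(c)$.
\end{proof}

\end{document}
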